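\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{One-sided uniqueness conditions for a convex first-order mean field game of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study first-order mean field games of controls with convex costs, in which players interact through an aggregate $Q(t)$ of their velocities. Suppose the state is one-dimensional, the Lagrangian is $\ell(t,v,Q)+f(t,x)$, and the Hamiltonian has Lipschitz derivatives $H_x,H_p$. We prove that the bound $H_{pQ}\ge-\beta$ guarantees uniqueness for all such games and all time horizons if and only if $\beta\le 1/2$. When $f=0$ it does so if and only if $\beta<1$. Strictly below these thresholds an equilibrium also exists. The interaction can be arbitrarily strong, and the game need not be Lasry-Lions or displacement monotone. Under further structural conditions we treat non-separable Lagrangians and higher dimensions. We apply the results to deterministic Cournot competition with exhaustible resources.
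\end{abstract}

\keywords{mean field games of controls, uniqueness, accretive operators, Cournot competition}

\maketitle
\tableofcontents

\section{Introduction}

In a mean field game of controls, the cost paid by a player depends on what the population is doing as well as on where it is. The standard example is Cournot competition for an exhaustible resource \cite{CS17}, where each producer's price depends on aggregate production. This paper asks when such a game has only one equilibrium, whatever the time horizon.

The two main tools for this question are the monotonicity condition of Lasry and Lions \cite{LL07}, adapted to games of controls in \cite{CL18,Kob22}, and displacement monotonicity and its variants \cite{JM25,JM26,LLMW26}. For Cournot games, uniqueness is known in the deterministic model with linear demand \cite{GHS21}, and in a model with noise where the price depends on the aggregate alone \cite{CLT24}. The results of \cite{GIN21,GS23} on nonlinear demand with noise require a smallness condition.

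The closest work to ours is that of Graber and Matter \cite{GM24}. Building on \cite{GM23}, they write equilibria as zeros of an \emph{error map} $E$ acting on the aggregate $Q$, and they ask when $E$ is monotone in $L^2$. They state two main theorems. The first \cite[Theorem 2.13]{GM24} concerns Lagrangians $L(v,Q)$ with $D^2_{pQ}H>-I$. It relies on equilibria being constant in time, so it allows neither discounting nor a running cost of the state. The second \cite[Theorem 2.14]{GM24} allows dependence on $x$, but it needs the two-sided bound $2M^2<c^2$, where $M$ bounds $D^2_{xQ}L$ and $D^2_{vQ}L$, and $D^2_{(x,v)}L\ge c$. This bound in fact implies displacement monotonicity, and improving its constant cannot lead outside that class (Example \ref{ex:twosided}).

We show that a one-sided bound is enough even when $L$ depends on $t$ and $x$, provided $E$ is studied in $L^1$. Assume that the costs are convex, that $H_x$ and $H_p$ are Lipschitz, and that the state is one-dimensional. Our main results, Theorems \ref{thm:main} and \ref{thm:sharp}, give the following.
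\begin{itemize}
\item For $L=\ell(t,v,Q)+f(t,x)$, the bound $H_{pQ}\ge-\beta$ guarantees uniqueness exactly when $\beta\le1/2$. For $L=\ell(t,v,Q)$ it does so exactly when $\beta<1$. There is no restriction on the size of $\sup H_{pQ}$.
\item Strictly below these thresholds the equilibrium exists, is Lipschitz with respect to the initial measure, and is the limit of a geometrically convergent iteration. The Lipschitz constant and the rate do not depend on the horizon. The same holds for non-separable Lagrangians satisfying Assumption \ref{A:x}.
\end{itemize}
In particular, the deterministic Cournot game with discounting, exhaustible reserves and a finite production capacity has a unique equilibrium for every value of the competition parameter, provided the inverse demand satisfies $P'<0$ and $P'(z)+zP''(z)\le0$ (see Example \ref{ex:cournot} for the precise hypotheses). This class contains games that are neither Lasry-Lions nor displacement monotone (Example \ref{ex:notmon}). We do not treat games with noise.

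In dimension $d\ge2$ we prove two results. One covers several goods that interact only through $Q$, under a diagonal dominance condition. The other gives the optimal condition for monotonicity of $E$ on constants when $L=L(v,Q)$. A new condition is needed there, because \cite[Theorem 2.13]{GM24} fails as stated for $d=2$ (Example \ref{ex:2d}).

Two classical ideas lie behind the proofs. One is that gross substitutability forces uniqueness of market equilibria \cite{ABH59}. Here the goods are indexed by time, and in discrete time convex costs of nested partial sums are a known source of substitutability \cite{Mur03}. The other is the use of a sign function as a test function to obtain $L^1$ estimates, as in \cite{BS73}.

After describing the model, we prove the estimates on $E$ and their consequences in Section \ref{sec:error}. Section \ref{sec:examples} contains the Cournot application and the counterexamples.

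\subsection{Description of the Model}
Given $Q:[0,T]\to\R^d$, a player starting at $x_0\in\R^d$ minimizes
\begin{equation}\label{cost}
\int_0^T L(t,x(t),\dot x(t),Q(t))\dd t+g(x(T))
\end{equation}
over absolutely continuous paths. The Lagrangian is convex and lower semicontinuous in $v$. It may take the value $+\infty$, which allows constraints on the control. We set $H(t,x,p,Q)=\sup_v\,(p\cdot v-L(t,x,v,Q))$. Initial positions are distributed according to a probability measure $m_0$ with finite first moment. The associated system is
\begin{equation}\label{mfg}
\begin{gathered}
-\partial_tu+H(t,x,-D_xu,Q)=0,\qquad \partial_tm+\nabla\cdot\big(mD_pH(t,x,-D_xu,Q)\big)=0,\\
Q(t)=-\int D_pH(t,x,-D_xu,Q(t))\dd m(t),\qquad m(0)=m_0,\qquad u(\cdot,T)=g.
\end{gathered}
\end{equation}
Following \cite{GM24}, we work along characteristics. An \emph{extremal against $Q$} is an absolutely continuous solution of
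\begin{gather}
\dot x=D_pH(t,x,p,Q),\qquad \dot p=-D_xH(t,x,p,Q),\label{ham}\\
x(0)=x_0,\qquad -p(T)\in\partial g(x(T)).\label{bc}
\end{gather}
In each setting below, an extremal exists and its first component is the unique minimizer $x(t;x_0,Q)$ of \eqref{cost}. The error map is
\begin{equation}
E[Q](t)=Q(t)+\int\dot x(t;x_0,Q)\dd m_0(x_0),
\end{equation}
and an \emph{equilibrium} is a zero of $E$. This is the sense in which we solve \eqref{mfg}: $u$ is the value function of \eqref{cost}, and $m(t)$ is the image of $m_0$ under $x(t;\cdot,Q)$.

\section{Accretivity of the Error Map}\label{sec:error}

Until Section \ref{sec:higher} we take $d=1$ and make the following standing assumption.

\begin{assumption}\label{A:0}
The function $g:\R\to\R$ is convex. The Hamiltonian is continuous, convex in $p$ and concave in $x$. The derivatives $H_p,H_x$ exist, are continuous, and are Lipschitz in $(x,p,Q)$ uniformly in $t$.
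\end{assumption}

Inequalities between second derivatives of $H$ are meant for every $t$ and almost every $(x,p,Q)$. We fix any $B\ge0$ with $H_{pQ}\le B$. When comparing solutions $(x,p)$ and $(\tilde x,\tilde p)$ of \eqref{ham} against $Q,\tilde Q\in L^1(0,T)$, we write
\[
q=\tilde Q-Q,\qquad y=\tilde x-x,\qquad \pi=\tilde p-p.
\]
If both are extremals, possibly with different initial positions, the convexity of $g$ gives
\begin{equation}\label{terminal}
y(T)\pi(T)\le0.
\end{equation}

\begin{lemma}\label{lem:diff}
For almost every $t$,
\begin{equation}\label{lin}
\dot y=a\pi+hy+bq,\qquad \dot\pi=-h\pi+ky+eq,
\end{equation}
where $(a,h,k,b,e)$ lies in the closed convex hull of the essential range of
\[
(H_{pp},\,H_{xp},\,-H_{xx},\,H_{pQ},\,-H_{xQ})(t,\cdot).
\]
In particular, the coefficients are bounded, $a,k\ge0$, and $b\le B$.
\end{lemma}

\begin{proof}
Fix $t$. If $H$ is smooth, average its second derivatives over the segment from $(x,p,Q)$ to $(\tilde x,\tilde p,\tilde Q)$. In general, do this for mollifications of $H(t,\cdot)$. The averages lie in the stated compact set, and we pass to a convergent subsequence.
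\end{proof}

We use the coefficients in \eqref{lin} only pointwise in $t$, so their measurability plays no role.

\begin{lemma}\label{lem:opt}
For every $Q\in L^1(0,T)$ and $x_0\in\R$ there is an extremal $(x,p)$, and $x$ is the unique minimizer of \eqref{cost}.
\end{lemma}

\begin{proof}
The initial value problem for \eqref{ham} is well posed on $[0,T]$. Compare two solutions with $q=0$, $y(0)=0$ and $\pi(0)>0$. As long as $\pi\ge0$, \eqref{lin} gives $\dot y\ge-C|y|$, hence $y\ge0$, hence $\dot\pi\ge-C\pi$. Therefore $y(T)\ge0$ and $\pi(T)\ge e^{-CT}\pi(0)$. It follows that the sets
\[
\{p(0):\ p(T)+g'_-(x(T))>0\},\qquad \{p(0):\ p(T)+g'_+(x(T))<0\}
\]
are nonempty, where $g'_\pm$ are the one-sided derivatives. They are also open and disjoint. Some $p(0)$ thus lies in neither, and it gives an extremal.

Adding a function of $(t,Q)$ to $L$ does not affect the players, so we normalize $H(t,0,0,Q)=0$. The cost of the extremal is then finite. For any path $\tilde x$ starting at $x_0$, concavity of $H$ in $x$ gives
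\[
L(t,\tilde x,\dot{\tilde x},Q)\ge p\dot{\tilde x}-H(t,\tilde x,p,Q)\ge L(t,x,\dot x,Q)+\frac{\mathrm d}{\mathrm dt}\big[p(\tilde x-x)\big].
\]
Integrating and using \eqref{bc} shows that $x$ is a minimizer. If $\tilde x$ is another one, the first inequality is an equality almost everywhere. Then $\dot{\tilde x}=H_p(t,\tilde x,p,Q)$, and so $\tilde x=x$.
\end{proof}

\subsection{When the Lagrangian is independent of $x$}

\begin{assumption}\label{A:nox}
$H=H(t,p,Q)$, and $H_{pQ}\ge-\theta$ for some $\theta\ge0$.
\end{assumption}

Since $L$ depends on $t$, equilibria need not be constant. We measure them in the following equivalent norm on $L^1(0,T)$:
\[
\|q\|_*=\max\Big\{\int_0^Tq^+\dd t,\int_0^Tq^-\dd t\Big\}=\frac12\|q\|_1+\frac12\Big|\int_0^Tq\dd t\Big|.
\]

\begin{proposition}\label{prop:nox}
Under Assumption \ref{A:nox}, any two extremals satisfy
\[
\|Bq-\dot y\|_*\le(B+\theta)\|q\|_*+|y(0)|.
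\]
\end{proposition}

\begin{proof}
Here $\pi$ is constant, and after exchanging the extremals we may assume $\pi\ge0$. Put $w=Bq-\dot y=(B-b)q-a\pi$. Since $0\le B-b\le B+\theta$, we have $w^+\le(B+\theta)q^+$. If $\pi=0$, then also $w^-\le(B+\theta)q^-$ and we are done. If $\pi>0$, then $y(T)\le0$ by \eqref{terminal}, so $\int w\ge B\int q-|y(0)|$. Hence
\[
\int w^-=\int w^+-\int w\le\theta\int q^++B\int q^-+|y(0)|\le(B+\theta)\|q\|_*+|y(0)|.\qedhere
\]
\end{proof}

\subsection{When the Lagrangian involves $x$}

\begin{assumption}\label{A:x}
There are constants $\gamma,\theta\ge0$ such that
\begin{itemize}
\item $|H_{xp}|\le\gamma H_{pp}$ and $\gamma^2H_{pp}+2\gamma|H_{xp}|\le-H_{xx}$;
\item $H_{pQ}\ge-\theta/2$ and $|H_{xQ}|\le\gamma(\theta+H_{pQ})$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:sep}
For $L=\ell(t,v,Q)+f(t,x)$ we take $\gamma=0$, and the only requirement left is $H_{pQ}\ge-\theta/2$. For smooth $L=\ell(t,v,Q)+f(t,x,Q)$ with $\ell_{vv},f_{xx}\ge c>0$ we can take $\gamma=c$. The assumption then holds with $\theta<1$ if, for instance, $\sup|f_{xQ}|<c$ and $\ell_{vQ}\le0$, however large $|\ell_{vQ}|$ is.
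\end{remark}

The difference $\pi$ can now change sign many times. The displacement monotonicity argument would differentiate $y\pi$. We differentiate a function that has the same sign but is homogeneous of degree one.

\begin{proposition}\label{prop:x}
Under Assumption \ref{A:x}, any two extremals satisfy
\[
\|Bq-\dot y\|_1\le(B+\theta)\|q\|_1+|y(0)|.
\]
\end{proposition}

\begin{proof}
The inequalities in Assumption \ref{A:x} define a closed convex set. By Lemma \ref{lem:diff},
\begin{equation}\label{coef}
|h|\le\gamma a,\qquad \gamma^2a+2\gamma|h|\le k,\qquad |b|\le\theta+b,\qquad |e|\le\gamma(\theta+b).
\end{equation}
Put $z=a\pi+hy$, so that $\dot y=z+bq$. We will find $\psi\in L^1(0,T)$ with
\begin{equation}\label{psi}
\int_0^T\psi\dd t\le|y(0)|\qquad\text{and}\qquad \psi\ge|z|-(\theta+b)|q|\quad\text{a.e.}
\end{equation}
The proposition then follows by integrating
\begin{equation}\label{pointwise}
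|Bq-\dot y|\le(B-b)|q|+|z|\le(B+\theta)|q|+\psi.
\end{equation}

Suppose first that $\gamma=0$, so $h=e=0$. Take $\psi=\sgn(\pi)\dot y$, with $\sgn0=0$. Then $\psi\ge|z|-|b||q|$, which gives the second inequality in \eqref{psi}. Since $y\dot\pi=ky^2\ge0$, for every $n\ge1$ we have
\[
\int_0^T\dot y\tanh(n\pi)\dd t\le\big[y\tanh(n\pi)\big]_0^T\le|y(0)|
\]
by \eqref{terminal}. Letting $n\to\infty$ gives the first.

Now let $\gamma>0$. Take $\psi=\dot\Phi$, where
\[
\Phi=\frac{|\pi+\gamma y|-|\pi-\gamma y|}{2\gamma}=\sgn(y\pi)\min\{|y|,|\pi|/\gamma\}.
\]
This function is absolutely continuous, with $\Phi(T)\le0$ and $\Phi(0)\ge-|y(0)|$. So the first inequality in \eqref{psi} holds. Choose $\sigma_\pm(t)\in\{-1,1\}$ with $|\pi\pm\gamma y|=\sigma_\pm(\pi\pm\gamma y)$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so
\[
\psi=\frac{\sigma_++\sigma_-}{2}\,\dot y+\frac{\sigma_+-\sigma_-}{2\gamma}\,\dot\pi\quad\text{a.e.}
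\]
If $\sigma_+=\sigma_-=\sigma$, then $\sigma\pi\ge\gamma|y|$. Hence $\sigma z\ge(\gamma a-|h|)|y|\ge0$, and
\[
\psi=\sigma\dot y=|z|+\sigma bq\ge|z|-(\theta+b)|q|.
\]
If $\sigma_+=-\sigma_-=\sigma$, then $\gamma\sigma y\ge|\pi|$. Hence $|z|\le(\gamma a+|h|)|y|$, and \eqref{coef} gives
\[
\gamma\psi=\sigma\dot\pi\ge(k-\gamma|h|)|y|-|e||q|\ge\gamma(\gamma a+|h|)|y|-|e||q|\ge\gamma|z|-\gamma(\theta+b)|q|.
\]
This proves \eqref{psi}.
\end{proof}

\subsection{Existence and Uniqueness}

Let $\|\cdot\|$ denote $\|\cdot\|_*$ under Assumption \ref{A:nox} and $\|\cdot\|_1$ under Assumption \ref{A:x}. We write $W_1$ for the $1$-Wasserstein distance.

\begin{theorem}\label{thm:main}
Let $d=1$. Suppose Assumption \ref{A:0} holds, and that Assumption \ref{A:nox} or \ref{A:x} holds with $\theta<1$. Then, for any $T>0$ and any $m_0$ with finite first moment:
\begin{enumerate}
\item $E$ is strongly accretive on $L^1(0,T)$. That is, if $j$ is a linear functional of norm one with $j(\tilde Q-Q)=\|\tilde Q-Q\|$, then
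\[
j\big(E[\tilde Q]-E[Q]\big)\ge(1-\theta)\|\tilde Q-Q\|.
\]
\item There is exactly one equilibrium $Q\in L^1(0,T)$. From any $Q^0\in L^1(0,T)$, the iterates $Q^{n+1}=Q^n-E[Q^n]/(1+B)$ satisfy
\[
\|Q^n-Q\|\le\Big(\frac{B+\theta}{B+1}\Big)^n\|Q^0-Q\|.
\]
\item The equilibria $Q,\tilde Q$ for two initial measures $m_0,\tilde m_0$ satisfy
\[
(1-\theta)\|\tilde Q-Q\|\le W_1(m_0,\tilde m_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:nox} or \ref{prop:x} with $q=0$ shows that $x_0\mapsto\dot x(\cdot;x_0,Q)$ is Lipschitz from $\R$ to $L^1(0,T)$. It is therefore Bochner integrable against $m_0$, and $E$ maps $L^1(0,T)$ to itself. Let $S[Q]=Q-E[Q]/(1+B)$. Comparing extremals with the same initial position, we get
\[
(1+B)\|S[\tilde Q]-S[Q]\|=\Big\|\int(Bq-\dot y)\dd m_0\Big\|\le(B+\theta)\|q\|.
\]
Part (1) follows by applying $j$ to $E[\tilde Q]-E[Q]=(1+B)\big(q-(S[\tilde Q]-S[Q])\big)$. Part (2) is the Banach fixed point theorem for $S$.

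For (3), let $\Gamma$ be a coupling of $m_0$ and $\tilde m_0$. Compare the extremal from $x_0$ against $Q$ with the one from $\tilde x_0$ against $\tilde Q$. The equilibrium conditions give $(1+B)q=\int(Bq-\dot y)\dd\Gamma$, so
\[
(1+B)\|q\|\le(B+\theta)\|q\|+\int|\tilde x_0-x_0|\dd\Gamma.
\]
It remains to minimize over $\Gamma$.
\end{proof}

Assumptions \ref{A:nox} and \ref{A:x} differ by a factor of two in the lower bound on $H_{pQ}$. This loss cannot be avoided.

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $\beta\ge0$. Consider all games that satisfy Assumption \ref{A:0} and $H_{pQ}\ge-\beta$, with arbitrary $T$ and $m_0$.
\begin{enumerate}
\item Every such game with $L=\ell(t,v,Q)$ has at most one equilibrium if and only if $\beta<1$.
\item Every such game with $L=\ell(t,v,Q)+f(t,x)$ has at most one equilibrium if and only if $\beta\le1/2$.
\end{enumerate}
In both cases the counterexamples can be taken smooth and independent of $t$.
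\end{theorem}

\begin{proof}
(1) Sufficiency is contained in Theorem \ref{thm:main}. For $L=\frac12(v+Q)^2$ and $g=0$ we have $H_{pQ}=-1$, and every $Q$ is an equilibrium.

(2) Necessity is proved in Example \ref{ex:half} below. Suppose $\beta\le1/2$ and let $Q,\tilde Q$ be equilibria. Compare extremals with the same initial position. The proof of Proposition \ref{prop:x} with $\gamma=0$ shows that $\psi=\sgn(\pi)\dot y$ has $\int_0^T\psi\dd t\le0$. We claim that
\begin{equation}\label{endpoint}
|q|+\sgn(q)\dot y+\psi\ge\min\{|q|/2,\,|q+2\dot y|\}\quad\text{a.e.}
\end{equation}
Recall that $\dot y=a\pi+bq$ with $b\ge-1/2$. The left side of \eqref{endpoint} equals $a|\pi|$ if $q=0$, equals $(1+b)|q|$ if $\pi=0$, and equals $|q|$ if $\pi q<0$. If $\pi q>0$, it equals
\[
\sgn(q)(q+2\dot y)=(1+2b)|q|+2a|\pi|\ge0,
\]
and so it is $|q+2\dot y|$. This proves the claim.

Integrate \eqref{endpoint} in $t$, discard $\int\psi$, and then integrate against $m_0$. Since $\int\dot y\dd m_0=-q$, the left side becomes zero. Thus $\dot y=-q/2$ for almost every $(t,x_0)$ with $q(t)\ne0$. Averaging in $x_0$ gives $-q=-q/2$ at almost every such time. Hence $q=0$ almost everywhere.
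\end{proof}

\subsection{When the dimension is greater than one}\label{sec:higher}

The first extension concerns $d$ goods that are coupled only through $Q\in\R^d$.

\begin{theorem}\label{thm:goods}
Let $H=\sum_iH^i(t,x_i,p_i,Q)$ and $g=\sum_ig_i(x_i)$. Suppose each pair $(H^i,g_i)$ satisfies Assumption \ref{A:0} with $Q\in\R^d$, and $H^i$ satisfies Assumption \ref{A:x} with respect to $Q_i$, with constants $\gamma_i,\theta_{ii}$. Suppose also that
\[
|H^i_{p_iQ_j}|\le\frac{\theta_{ij}}2,\quad |H^i_{x_iQ_j}|\le\frac{\gamma_i\theta_{ij}}2\quad(j\ne i),\qquad \theta:=\max_j\sum_i\theta_{ij}<1.
\]
Let $B\ge0$ be an upper bound for all the $H^i_{p_iQ_i}$. Then the conclusions of Theorem \ref{thm:main} hold for the norm $\sum_i\|q_i\|_1$, with $W_1$ defined by the $\ell^1$ distance on $\R^d$.
\end{theorem}

\begin{proof}
The control problem splits into $d$ scalar problems. In \eqref{lin} for the $i$th one, $\dot y_i$ and $\dot\pi_i$ acquire extra terms bounded by $r_i$ and $\gamma_ir_i$ respectively, where $r_i=\frac12\sum_{j\ne i}\theta_{ij}|q_j|$. In each case of the proof of Proposition \ref{prop:x}, the bound on $\int\psi$ is unchanged and the lower bound on $\psi$ drops by at most $r_i$. The first inequality in \eqref{pointwise} acquires one more term $r_i$. Hence
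\[
\|Bq_i-\dot y_i\|_1\le B\|q_i\|_1+\sum_j\theta_{ij}\|q_j\|_1+|y_i(0)|.
\]
Sum over $i$ and repeat the proof of Theorem \ref{thm:main}.
\end{proof}

The second extension needs no product structure and no Lipschitz bound. Let $H=H(p,Q)$ be $C^2$ on $\R^d\times\R^d$ with $A=D^2_{pp}H>0$, and let $N=D^2_{pQ}H$ be the Jacobian of $D_pH$ with respect to $Q$. For unit vectors $\xi$, define
\[
\kappa(p,Q,\xi)=\frac12\Big(\sqrt{(A\xi\cdot\xi)(A^{-1}N\xi\cdot N\xi)}-N\xi\cdot\xi\Big).
\]
When $d=1$, $\kappa$ is the negative part of $H_{pQ}$, so $\kappa<1$ is the condition of \cite[Assumption 2.1]{GM24}. We call the data \emph{admissible} if $T>0$, $g$ is convex and $C^2$, and $m_0$ has compact support.

\begin{theorem}\label{thm:d}
Let $H$ be as above.
\begin{enumerate}
\item If $\kappa<1$ everywhere, then for all admissible data there is at most one bounded equilibrium. If $\sup\kappa<1$, there is exactly one.
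\item We have $\kappa\le\theta$ everywhere if and only if, for all admissible data and all constants $Q,\tilde Q\in\R^d$,
\[
(E[\tilde Q]-E[Q])\cdot(\tilde Q-Q)\ge(1-\theta)|\tilde Q-Q|^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For bounded $Q$, let $\mathcal H(p)=\int_0^TH(p,Q(t))\dd t$. Its conjugate is superlinear, so $x\mapsto\mathcal H^*(x-x_0)+g(x)$ has a minimizer $x_T$. Then $x_T=x_0+D\mathcal H(-Dg(x_T))$, which gives an extremal with $p=-Dg(x_T)$. It is unique by the argument of Lemma \ref{lem:opt}. A product of two symmetric positive semidefinite matrices has nonnegative eigenvalues, so the implicit function theorem applies. It shows that $p=p(x_0)$ is continuous in $x_0$. It also shows that, for constant $Q$, the optimal velocity $v=D_pH(-Dg(x_0+Tv),Q)$ is $C^1$ in $(x_0,Q)$.

With $G=D^2g(x_T)$, the vector $w=D_Qv\,\xi$ solves $w+TAGw=N\xi$. Thus $w$ lies in
\[
\mathcal E=\{w:\ A^{-1}w\cdot(N\xi-w)\ge0\}.
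\]
For the inner product defined by $A^{-1}$, this is the ball with center $N\xi/2$ whose boundary passes through the origin. Therefore $\min_{w\in\mathcal E}w\cdot\xi=-\kappa$, and on constants
\begin{equation}\label{DE}
DE[Q]\xi\cdot\xi\ge1-\int\kappa(p(x_0),Q,\xi)\dd m_0(x_0).
\end{equation}

To prove (1), we reduce to constants as in \cite{GM24}. Since $N\xi\in\mathcal E$, we have $N\xi\cdot\xi>-1$. Hence $Z\mapsto Z+\int D_pH(p(x_0),Z)\dd m_0$ is injective. An equilibrium $Q(t)$ is a zero of this map for almost every $t$, so it is constant. By \eqref{DE}, $E$ is strictly monotone on constants, which gives uniqueness. If $\sup\kappa<1$, it is a continuous, strongly monotone map of $\R^d$, and so it is onto.

In (2), the direct implication follows from \eqref{DE}. For the converse, fix $(p,Q,\xi)$. Take $T=1$, $m_0=\delta_0$, and a quadratic $g$ with Hessian $G\ge0$ and $Dg(D_pH(p,Q))=-p$. Then $DE[Q]\xi\cdot\xi=1+w\cdot\xi$ with $w=(I+AG)^{-1}N\xi$, so $w\cdot\xi\ge-\theta$. If $N\xi=0$, this gives $\theta\ge0=\kappa$. Otherwise every interior point $w$ of $\mathcal E$ arises in this way: put $\zeta=A^{-1}(N\xi-w)$ and $G=\zeta\zeta^T/(\zeta\cdot w)$. Taking the infimum over $w$ gives $\kappa\le\theta$.
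\end{proof}

\section{Examples and Counterexamples}\label{sec:examples}

We begin with the Cournot model. A producer holds reserves $x(t)$, which must stay nonnegative, and extracts them at a rate $\alpha=-\dot x\in[0,\bar\alpha]$. The capacity $\bar\alpha$ is finite but arbitrary, and $m_0$ is carried by $[0,\infty)$.

\begin{example}\label{ex:cournot}
Let $r\ge0$, $\varepsilon>0$ and
\[
L=e^{-rt}\big(f(x)-\alpha P(\alpha+\varepsilon Q)\big),
\]
where $f,g:\R\to\R$ are convex and $f'$ is Lipschitz. Let $P$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\sup_{(0,Z]}P'<0$ for every $Z>0$. Suppose $-zP''(z)/P'(z)\le\rho$ for some $\rho\in[1,2)$, and put
\[
\beta=\varepsilon\,\frac{\rho-1}{2-\rho}.
\]
If $\beta<1/2$, or if $f=0$ and $\beta<1$, the game has exactly one equilibrium. In particular, if $P'(z)+zP''(z)\le0$, this holds for every $\varepsilon>0$.
\end{example}

We first remove the state constraint. Since $x$ is nonincreasing, the constraint is equivalent to $x(T)\ge0$. If a path violates it, stopping production when $x$ reaches zero raises the cost by at most $Kx(T)^-$. Here $K$ depends only on $P(0)$, $T$, and the Lipschitz constants of $f$ and $g$ on $[-\bar\alpha T,0]$. So the minimizers do not change if we drop the constraint and replace $g$ by the convex function $g+(K+1)x^-$. Also, equilibria take values in $[0,\bar\alpha]$, so we may replace $Q$ in $L$ by its projection onto this interval.

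Write $\ell=-\alpha P(z)$ with $z=\alpha+\varepsilon Q$, and put $\nu=-\alpha P''(z)/P'(z)\le\rho$. Then
\[
\ell_{\alpha\alpha}=-P'(z)(2-\nu),\qquad \ell_{\alpha Q}=-\varepsilon P'(z)(1-\nu).
\]
Thus $\ell$ is uniformly convex in $\alpha$. The minimizer $\alpha^*$ of $\ell+e^{rt}p\alpha$ over $[0,\bar\alpha]$ is continuous in $(t,p,Q)$ and Lipschitz in $p$, and $H_p=-\alpha^*$. Where $\alpha^*$ and $Q$ lie in $(0,\bar\alpha)$, the implicit function theorem gives
\[
H_{pQ}=\frac{\ell_{\alpha Q}}{\ell_{\alpha\alpha}}=\varepsilon\,\frac{1-\nu}{2-\nu}\in[-\beta,\varepsilon].
\]
Since $\alpha^*$ is continuous and $0\in[-\beta,\varepsilon]$, the same bounds hold for all difference quotients of $H_p$ in $Q$. Theorem \ref{thm:main} now applies, with $\gamma=0$ and $\theta=2\beta$ in general, and with Assumption \ref{A:nox} and $\theta=\beta$ when $f=0$.

The demand functions in \cite[Examples 3.3 and 3.7]{GM24} satisfy the hypotheses with $\rho=1$. They were treated there under upper bounds on $\varepsilon$, without discounting or exhaustion.

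\begin{example}\label{ex:notmon}
Let $P(z)=P_0-z-z^3$ and $\varepsilon>0$. The game in Example \ref{ex:cournot} has a unique equilibrium. For large $\bar\alpha$, its Lagrangian is neither Lasry-Lions monotone nor displacement monotone.
\end{example}

Uniqueness holds because $P''\le0$. For two populations with the same positions and random controls $\xi^1,\xi^2$, displacement monotonicity reads
\begin{equation}\label{disp}
\EE\big[\big(\ell_\alpha(\xi^1,\EE\xi^1)-\ell_\alpha(\xi^2,\EE\xi^2)\big)(\xi^1-\xi^2)\big]\ge0.
\end{equation}
Since $\ell$ is convex in $\alpha$, Lasry-Lions monotonicity also implies \eqref{disp}. To see this, add the two tangent line inequalities, as in \cite[Remark 2.5]{LLLM26}.

Let $(\xi,\eta)=(n,-\varepsilon/2)$ with probability $1/n$, and $(\xi,\eta)=(1,1)$ otherwise. Suppose $\bar\alpha>n$. Taking $\xi^1=\xi+\tau\eta$, $\xi^2=\xi$ and $\tau\to0$ in \eqref{disp} would give
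\[
\EE[\ell_{\alpha\alpha}(\xi,\EE\xi)\eta^2]+\EE[\ell_{\alpha Q}(\xi,\EE\xi)\eta]\,\EE\eta\ge0.
\]
We have $\ell_{\alpha\alpha}=2+6z^2+6\alpha z$, $\ell_{\alpha Q}=\varepsilon(1+3z^2+6\alpha z)$ and $\EE\xi<2$. So the left side is $3\varepsilon^2n-\frac92\varepsilon^2n+O(1)$, which is negative for large $n$. This also excludes every relaxation of displacement monotonicity whose extra terms vanish when the positions coincide.

The next example completes the proof of Theorem \ref{thm:sharp}.

\begin{example}\label{ex:half}
Let $1/2<\beta<1$ and $T=5$. There are smooth $L=\ell(v,Q)+f(x)$ and $g$, and a measure $m_0$ with four atoms, for which the game has at least two equilibria. The data satisfy Assumption \ref{A:0} and $H_{pQ}\ge-\beta$, and $\ell_{vv},f'',g''$ lie between positive constants.
\end{example}

We construct a linear system, realize it as the linearization of a game along one solution, and choose $g$ last.

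\emph{Step 1: the linear system.}
Choose masses $\mu_1,\dots,\mu_4>0$ with sum one and $\mu_1\beta>1/2$. Consider
\begin{equation}\label{four}
\dot y_i=a_i\pi_i+b_iq,\qquad \dot\pi_i=k_iy_i,\qquad q=-\sum_{j=1}^4\mu_j\dot y_j,
\end{equation}
with $y(0)=0$ and $\pi(0)=(-1,1,-1,-1)$. If $b_i\ge-\beta$, we can solve for
\[
q=-\frac{\sum_j\mu_ja_j\pi_j}{1+\sum_j\mu_jb_j},
\]
so \eqref{four} is a linear differential equation for $(y,\pi)$. We seek coefficients $a_i,k_i\ge0$ and $b_i>-\beta$ such that
\begin{equation}\label{signs}
y_i(5)\pi_i(5)<0\qquad(i=1,\dots,4).
\end{equation}
Fix $\lambda\in(1/2,\mu_1\beta)$ and $\delta=(2\lambda-1)/4$. Prescribe $q$ and $\dot y$ as follows.
\[
\begin{array}{c|c|cccc}
t& q&\mu_1\dot y_1&\mu_2\dot y_2&\mu_3\dot y_3&\mu_4\dot y_4\\ \hline
(0,1)&-1&\lambda&1-\lambda&0&0\\
(1,2)&\delta&\delta-\lambda&0&\lambda-3\delta&\delta\\
(2,3)&0&0&0&0&0\\
(3,4)&1&-\lambda&0&\lambda-1&0\\
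(4,5)&-\delta&\lambda-2\delta&\lambda-1-\delta&0&0
\end{array}
\]
In each row the last four entries add up to $-q$. On $(2,3)$ we have $\mu_1y_1=\delta$. There we take $a_i=b_i=0$ and $k_1=2\mu_1/\delta$, so that $\pi_1$ moves from $-1$ to $1$. All other values of the $k_i$ are zero.

In the remaining rows, we take $a_i=0$ and $b_i=\dot y_i/q$ whenever $\dot y_i/q>-\beta$. This covers the zero entries, the whole column $i=4$, and the entries for $i=1$ on $(0,1)$ and $(3,4)$. In every other entry $\pi_iq<0$. If $\dot y_i/q\le-\beta$ there, then $\dot y_i$ has the sign of $\pi_i$, and we take $a_i=|\dot y_i|$ and $b_i=0$. Now \eqref{four} holds, and
\[
(\mu_iy_i(5))_i=(-\delta,-\delta,\delta,\delta),\qquad \pi(5)=(1,1,-1,-1).
\]
This gives \eqref{signs}.

The solution of \eqref{four} is continuous under $L^1$ convergence of uniformly bounded coefficients with $b_i\ge-\beta$. We may therefore keep \eqref{signs} and $a_4=0$ while making all coefficients smooth on $[0,5]$, with $a_1,a_2,a_3>0$, $k_i>0$ and $b_i>-\beta$. For the same reason, there is $\eta>0$ such that \eqref{signs} persists for any $a_4$ with $0\le a_4\le\eta$.

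\emph{Step 2: the Hamiltonian.}
Choose $\omega_i\in C_c^\infty(\R)$ with $\omega_i'=b_i$ on $[0,5]$ and $\omega_i'\ge-\beta$ on $\R$. Fix $R>0$ with $|\omega_i|\le R$ for all $i$. For $i\le3$, solve
\begin{equation}\label{UW}
\dot U_i=a_iW_i+b_i,\qquad \dot W_i=k_iU_i
\end{equation}
with $(U_i,W_i)(5)=(\Lambda_i,-\Lambda_i)$. The solution of the homogeneous system with terminal value $(1,-1)$ satisfies $U\ge1$ and $W\le-1$ on $[0,5]$. Hence $U_i\to+\infty$, $W_i\to-\infty$ and $\dot U_i\to-\infty$ uniformly as $\Lambda_i\to\infty$. Define $U_4$ by
\begin{equation}\label{clear}
t+\sum_{i=1}^4\mu_iU_i(t)=0.
\end{equation}
Taking $\Lambda_3$, then $\Lambda_2$, then $\Lambda_1$ large, we obtain
\begin{gather*}
U_3>0>U_4,\qquad W_3<0,\qquad \dot U_4>b_4,\\
\min U_i>\max U_{i+1}+8R\quad(i=1,2,3),\qquad \max W_i<\min W_{i+1}\quad(i=1,2).
\end{gather*}
Put $W_4(t)=\Lambda_4+\int_0^tk_4U_4\dd s$ and $a_4=(\dot U_4-b_4)/W_4$. For large $\Lambda_4$ we have $W_4>0$ and $0<a_4\le\eta$. Now \eqref{UW} holds for all four indices, and \eqref{signs} still holds.

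Let $x_i$ and $p_i$ be primitives of $U_i$ and $W_i$. Their derivatives do not vanish. Choose the constants of integration so that the intervals $x_i([0,5])$ are disjoint and increasing in $i$, while the intervals $p_i([0,5])$ are disjoint and decreasing in $i$. On these intervals define
\[
F(x_i(t))=W_i(t),\qquad \phi(p_i(t))=U_i(t)-\omega_i(t).
\]
By \eqref{UW}, $F'(x_i)=k_i>0$ and $\phi'(p_i)=a_i>0$. The orderings above show that both functions also increase from one interval to the next. So they extend to smooth functions on $\R$ whose derivatives lie between positive constants.

The four intervals $\phi(p_i([0,5]))$ are more than $6R$ apart. Hence there are smooth functions $\chi_i:\R\to[0,1]$ with disjoint supports, such that $\chi_i=1$ on the $i$th interval and $|\chi_i'|\le1/(2R)$. Let $f$ be a primitive of $F$, and set
\[
V(p,Q)=\phi(p)+\sum_{i=1}^4\chi_i(\phi(p))\,\omega_i(Q),\qquad H(x,p,Q)=\int_0^pV(s,Q)\dd s-f(x).
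\]
Then $\frac12\phi'\le V_p\le\frac32\phi'$, and $V_Q$ is bounded and at least $-\beta$. So $H$ and its Lagrangian have the required properties. At the point $(p_i(t),t)$ we have
\begin{equation}\label{jets}
V=U_i(t),\qquad V_p=a_i(t),\qquad V_Q=b_i(t).
\end{equation}

\emph{Step 3: the terminal cost.}
Since $\beta<1$, the equation $Q+\sum_i\mu_iV(p_i,Q)=0$ defines a smooth function $\mathcal Q(p_1,\dots,p_4)$. By \eqref{clear} and \eqref{jets}, the curves $(x_i,p_i)$ solve
\begin{equation}\label{closed}
\dot x_i=V(p_i,\mathcal Q),\qquad \dot p_i=F(x_i)\qquad(i=1,\dots,4)
\end{equation}
with $\mathcal Q=t$. The variational equation of \eqref{closed} along them is \eqref{four}. Let $(\tilde x_i,\tilde p_i)$ solve \eqref{closed} with initial values $(x_i(0),p_i(0)+\tau\pi_i(0))$. For small $\tau>0$, \eqref{signs} gives
\[
\big(\tilde x_i(5)-x_i(5)\big)\big(\tilde p_i(5)-p_i(5)\big)<0.
\]
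Also, $x_i(5)$ and $-p_i(5)$ are strictly increasing in $i$. So for small $\tau$ the eight points $(x_i(5),-p_i(5))$ and $(\tilde x_i(5),-\tilde p_i(5))$ can be listed with both coordinates strictly increasing. Choose a smooth $g$, with $g''$ between positive constants, such that they all lie on the graph of $g'$.

Both families of curves now satisfy \eqref{bc}. By Lemma \ref{lem:opt}, $Q(t)=t$ and $\tilde Q(t)=\mathcal Q(\tilde p(t))$ are equilibria for $m_0=\sum_i\mu_i\delta_{x_i(0)}$. They are distinct, because their optimal trajectories are distinct. This completes the construction.

We next show that $D^2_{pQ}H>-I$ does not give uniqueness in the plane. The following game satisfies all the hypotheses of \cite[Theorem 2.13]{GM24}.

\begin{example}\label{ex:2d}
Let $d=2$, $T=2$, $m_0=\delta_0$, $g(x)=\frac12Gx\cdot x$ and $L(v,Q)=\frac12A^{-1}(v-NQ)\cdot(v-NQ)$, where
\[
A=\begin{pmatrix}5&8\\8&13\end{pmatrix},\qquad G=\begin{pmatrix}10&-7\\-7&5\end{pmatrix},\qquad N=\begin{pmatrix}1&0\\0&3\end{pmatrix}.
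\]
All three matrices are positive definite and $D^2_{pQ}H=N$. Yet $Q=(\tau,\tau)$ is an equilibrium for every $\tau\in\R$.
\end{example}

Indeed, take $x(t)=-tQ$ and $p=-Gx(2)=\tau(6,-4)$. Then
\[
D_pH(p,Q)=Ap+NQ=\tau(-2,-4)+\tau(1,3)=-Q,
\]
so $(x,p)$ is an extremal and $E[Q]=0$. The step of \cite{GM24} that fails is the positivity of $I+(I+TAG)^{-1}N$. It is valid for scalars, but not for matrices that do not commute.

Finally, we return to two-sided conditions. Suppose $D^2_{(x,v)}L\ge c$, and that $D^2_{xQ}L$ and $D^2_{vQ}L$ have norm at most $M$. Let $Y$ and $Z$ be the differences between the random positions and between the random velocities of two populations. Their aggregates differ by at most $\|Z\|_2$. So the displacement monotonicity expression is at least
\[
c\big(\|Y\|_2^2+\|Z\|_2^2\big)-M\|Z\|_2\big(\|Y\|_2+\|Z\|_2\big).
\]
This is nonnegative when $M\le2(\sqrt2-1)c$, a range that includes $2M^2<c^2$. For any larger ratio $M/c$, uniqueness can fail.

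\begin{example}\label{ex:twosided}
Let $d=1$, $M>2(\sqrt2-1)$, $\lambda=1+\sqrt2$, $m_0=\delta_0$ and
\[
L=\tfrac12(x^2+v^2)+\tfrac n2(v-\lambda x)^2+M(x+v)Q,
\]
so that $c=1$. For suitable $n$, $T$ and $g(x)=\frac12Gx^2$ with $G>0$, there are infinitely many equilibria.
\end{example}

With $Q=-\dot x$, the Euler-Lagrange equation is
\[
(1-M+n)\ddot x+M\dot x=(1+n\lambda^2)x.
\]
For large $n$ its characteristic roots satisfy $r_+>0>r_-$, and $x=e^{r_+t}-e^{r_-t}$ is a solution with $x(0)=0$. Along it, $L_v/x\to(1-M)r_++n(r_+-\lambda)$ as $t\to\infty$. As $n\to\infty$ we have $r_+\to\lambda$, and $n(r_+^2-\lambda^2)=1-Mr_+-(1-M)r_+^2$. Therefore
\[
(1-M)r_++n(r_+-\lambda)\longrightarrow\frac{1+\lambda^2-M(\lambda+\lambda^2)}{2\lambda}.
\]
This is negative, because $(1+\lambda^2)/(\lambda+\lambda^2)=2(\sqrt2-1)$. Choose $n$ and then $T$ so large that $G=-L_v/x$, evaluated at $t=T$, is positive. Every multiple $\tau x$ then satisfies the terminal condition against $Q=-\tau\dot x$, and it is optimal by convexity. So each $Q=-\tau\dot x$ is an equilibrium.

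\end{document}
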